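# The Price of Oracle Efficiency in Contextual Second-Price Pay-Per-Click Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual second-price pay-per-click auction, a platform estimates the click-through rates (CTRs) of $N$ ads before seeing their bids, and observes a click only for the winner. Given a realizable predictor class $\mathcal F$, Zhang and Luo (2023) showed that revenue regret $O(\sqrt{NT\log|\mathcal F|})$ is attainable over $T$ rounds. Their only algorithm with proven efficiency, however, has regret of order $T^{2/3}$.

We determine the high-probability regret attainable with a least-squares oracle when context–bid pairs are i.i.d. from an arbitrary unknown distribution. We first give an algorithm with regret $\widetilde O(\sqrt{NT}\,\log|\mathcal F|)$ that makes $\widetilde O(T)$ oracle calls and never reads a bid. It also handles multi-slot GSP and VCG auctions. Its main ingredient is a construction of confidence bands for arbitrary function classes, with no dependence on the eluder dimension. We then prove a matching lower bound, for rich classes and long horizons, against all algorithms that make polynomially many oracle calls. Oracle efficiency therefore costs a factor $\sqrt{\log|\mathcal F|}$ in auctions, up to logarithmic factors in $N$ and $T$. In stochastic contextual bandits it costs nothing.

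## 1 Introduction

Advertising platforms rank ads by the product of a bid and a predicted CTR, and use the same predictions to set prices. These predictions come from large supervised models. A theory of CTR learning should therefore allow a general model class and access it only through a training routine.

For contextual bandits such a theory exists: optimal regret is attainable through regression alone (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Zhang and Luo (2023) pursued the same goal for auctions and gave three algorithms. The first has $\sqrt T$ regret but enumerates the class. The second has $\sqrt T$ regret but samples from a Gibbs distribution for which no efficient sampler is known. The third is a reduction to online regression with $T^{2/3}$ regret. They conjectured that their reduction framework cannot do better, and suggested that the cause is its disregard of bids.

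The difficulty is that revenue is set by the runner-up, while feedback comes from the winner. An ad may determine the price on many queries and never be displayed on them. Forcing it to be displayed is expensive. Overestimating its CTR is free as long as it loses, but the platform does not know in advance whether it will lose. The platform thus has to know *where* its model is unreliable, and a regression fit does not say this.

We show that least-squares refits can supply this information, and we determine the resulting regret. Our contributions are as follows.

1. In Section 3, we construct confidence bands from a least-squares oracle. The bands nearly contain the truth on average over all context–ad pairs, and they are narrow on average over the pairs that generated the labels. The two distributions need not be related.

2. In Section 4, we use these bands to obtain regret $\widetilde O(\sqrt{NT}\log|\mathcal F|)$ in both revenue and welfare. To our knowledge, this is the first $\sqrt T$ bound for general classes that uses only a regression oracle. Bids may depend on the context in any way, and they are never modeled or read. The result extends to Lipschitz parametric classes and to position auctions.

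3. In Section 5, we show that polynomially many oracle calls cannot give a better high-probability bound, even with access to past bids and to the context distribution. Unrestricted computation gives $\widetilde O(\sqrt{NT\log|\mathcal F|})$, so the gap is computational.

Our results assume that context–bid pairs are i.i.d., whereas Zhang and Luo allow an adversary. A stochastic assumption is customary with offline oracles, which cannot in general support efficient adversarial learning (Hazan and Koren, 2016).

**Related works.** Non-contextual CTR learning in auctions was studied by Devanur and Kakade (2009), Babaioff et al. (2014) and Feng et al. (2023). With stochastic contexts, Xu et al. (2023) obtain $T^{2/3}$ regret under incentive constraints across rounds. Chen et al. (2026) study welfare and incentives in contextual procurement. As in Zhang and Luo (2023), our auctions are truthful within each round only.

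Optimal contextual bandit algorithms with offline regression oracles include those of Simchi-Levi and Xu (2022), Xu and Zeevi (2020) and Qin and Zhang (2026). Section 2 explains why they do not apply here. Algorithms based on policy optimization (Agarwal et al., 2014; Banihashem and Hajiaghayi, 2026) would need an oracle that maximizes empirical auction revenue, which is discontinuous in the predictions. Oracle-computed confidence intervals appear in Foster et al. (2018, 2021). Bounds on their width require structure such as a bounded disagreement coefficient or eluder dimension (Russo and Van Roy, 2013).

Our bands build on the idea of Goldwasser et al. (2020) of repeatedly removing the points on which a plausible classifier disagrees with the fitted one. Kalai and Kanade (2021) treat regression, where this requires *maximizing* a squared error, and they implement that step for linear classes. We replace it by a refit on random signs. Such refits are used for risk estimation by Wainwright (2025), and noisy refits are used for exploration under bounded eluder dimension by Ishfaq et al. (2021). The loss they cause resembles the extra $\sqrt d$ of linear Thompson sampling (Agrawal and Goyal, 2013).

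## 2 Notations and Problem Setup

**General notations.** We write $[N]=\{1,\dots,N\}$ and $y_+=\max\{y,0\}$, and $\operatorname{smax}$ denotes the second largest entry of a vector. Ties are broken by a fixed rule. Logarithms are natural unless indicated. The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log N$, $\log T$ and $\log(1/\delta)$, but never of $\log|\mathcal F|$.

**Problem setup.** There are $N\ge2$ ads and a context space $\mathcal X$. Let $\mathcal Z=\mathcal X\times[N]$. Round $t\in[T]$ proceeds as follows.

1. The learner sees a context $x_t$ and chooses estimates $\widetilde\rho_t\in[0,1]^N$, without seeing the bids $b_t\in[0,1]^N$.
2. Ad $i_t=\arg\max_i b_{t,i}\widetilde\rho_{t,i}$ wins. Its price per click is $d_t=\operatorname{smax}_i(b_{t,i}\widetilde\rho_{t,i})/\widetilde\rho_{t,i_t}$, with $0/0=0$. Note that $d_t\le b_{t,i_t}$.
3. The learner observes $b_t$, $i_t$ and a click $c_t\in\{0,1\}$, and earns $c_td_t$.

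**Assumption 1 (Realizability).** There is a class $\mathcal F$ of functions $\mathcal Z\to[0,1]$ and an $f^*\in\mathcal F$ such that, given everything that precedes it, $c_t$ has mean $f^*(x_t,i_t)$.

**Assumption 2 (Stochastic market).** The pairs $(x_t,b_t)$ are i.i.d. from an arbitrary unknown distribution $\mu$.

**Assumption 3 (Least-squares oracle).** Given triples $(\omega_k,z_k,y_k)\in\mathbb R_{\ge0}\times\mathcal Z\times\mathbb R$, the oracle returns an $f\in\mathcal F$ that minimizes $\sum_k\omega_k(f(z_k)-y_k)^2$ up to additive error $1$.

The class is finite unless stated otherwise. The learner knows an upper bound on $\log|\mathcal F|$ and can evaluate returned functions anywhere. It has no other access to $\mathcal F$. Our algorithm uses weights at most $1$, and some of its labels lie outside $[0,1]$. Our lower bound holds even for an exact oracle.

Regret compares revenue with that of the auction run on the true CTRs:
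$$\mathrm{Reg}=\sum_{t=1}^T\Big(\operatorname{smax}_i\,b_{t,i}f^*(x_t,i)-c_td_t\Big).$$

**Comparisons to contextual bandits.** The bids cannot be treated as part of the context, because the estimates must be chosen without them. This is what makes each auction truthful. Gap-based exploration is then unavailable, since the gaps depend on the bids. So are the counterfactual counts of Xu and Zeevi (2020), which record the arms that past policies would choose now. One could instead regard $\widetilde\rho_t$ as the action. Its mean reward depends on the conditional law of the bids given $x_t$, for which we have no model.

## 3 Confidence Bands via a Least-Squares Oracle

A *band* $I$ assigns an interval $I(z)\subseteq[0,1]$, of length $|I(z)|$, to each $z\in\mathcal Z$. Its error at a context is
$$\mathrm{miss}_I(x)=\max_{i\in[N]}\operatorname{dist}\big(f^*(x,i),I(x,i)\big).$$
A band that contains every plausible predictor can be wide almost everywhere, because each point may have its own dissenting predictor. We ask only for small *average* miss.

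This section uses two samples.

* The *pool* $\mathcal P$ consists of the $M=Nm$ pairs $(x,i)$ formed from $m>N$ i.i.d. contexts of $\mu$.
* The *labeled sample* $\mathcal D$ has $n\le m$ examples $(z,c)$. Conditionally on the past, which includes the pool, they are i.i.d. with $z\sim\nu$ and $c\sim\mathrm{Bernoulli}(f^*(z))$. The distribution $\nu$ is arbitrary and may depend on the past.

Sums over samples count multiplicity. Fix $L\ge\max\{1,\log|\mathcal F|\}$ and put $\eta=|\mathcal F|e^{-L}$. Let $\widehat f$ be the oracle's fit to $\mathcal D$ with unit weights.

Algorithm 1 finds a set on which $\widehat f$ can be trusted. Each refit is asked to agree with $\widehat f$ on the labeled points and to follow random signs on the pool points that are still trusted. A point is removed once the refits have disagreed with $\widehat f$ enough there.

> **Algorithm 1: Peel$(K)$**
>
> Set $\tau=\sqrt{LK/M}$ and $U_1=\mathcal Z$. For $r=1,\dots,K$:
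>
> 1. Draw a fresh uniform sign $\xi_z$ for each element of $\mathcal P$.
> 2. Let $f_r$ be the oracle's output on the triples $(1,z,\widehat f(z))$ for $z\in\mathcal D$ and $\big(\tfrac1M,\ z,\ \widehat f(z)+\tfrac{\tau M}{2}\xi_z\mathbf 1\{z\in U_r\}\big)$ for $z\in\mathcal P$.
> 3. Set $g_r=f_r-\widehat f$ and $U_{r+1}=\{z\in\mathcal Z:\sum_{s\le r}g_s(z)^2<1\}$.
>
> Return $U=U_{K+1}$.

**Lemma 3.1.** *With probability at least $1-(K+3)\eta$,*
$$\sum_{z\in\mathcal P\cap U}\big(f^*(z)-\widehat f(z)\big)^2\le\frac{34^2LM}{K}\qquad\text{and}\qquad\nu(\mathcal Z\setminus U)\le\frac{10LK}{n}.$$

The refits need not find $f^*$. If $f^*$ is far from $\widehat f$ on the trusted points, it often correlates well with the signs. The oracle must then return a function that correlates about as well. In a finite class this forces the returned function to be far from $\widehat f$ too, so peeling makes progress.

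To obtain a band, we peel at several scales. Let
$$k=\lceil\sqrt{Nm}\rceil,\qquad H=\lceil\tfrac12\log_2(m/N)\rceil,\qquad U^{(h)}=\mathrm{Peel}(2^hk)\quad(0\le h<H).$$
Let $\mathrm{rad}(z)$ be the largest $2^{-h}$ with $z\notin U^{(h)}$, or $2^{-H}$ if there is no such $h$. The procedure $\mathrm{Band}(\mathcal D,\mathcal P)$ returns
$$I(z)=\big[\widehat f(z)-\mathrm{rad}(z),\ \widehat f(z)+\mathrm{rad}(z)\big]\cap[0,1].$$

**Theorem 3.2.** *There is an absolute constant $C_0\ge1$ for which the following holds with $W=C_0L\sqrt{Nm}\log m$. The procedure $\mathrm{Band}$ makes at most $4m$ oracle calls, and with probability at least $1-8m\eta$,*
$$\mathbb E_{x\sim\mu}\big[\mathrm{miss}_I(x)\big]\le\frac Wm\qquad\text{and}\qquad\mathbb E_{z\sim\nu}\big[|I(z)|\big]\le\frac Wn.$$

Both proofs are in Appendix A. The bound on the miss does not depend on $n$. A band built from very few labels may be wide, but it is already reliable, so its conclusions can be kept.

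## 4 Achieving $\widetilde O(\sqrt T)$ Regret Efficiently

A band is narrow on the ads that won while its data were collected. Once we use it, other ads may win. Intersecting successive bands prevents cycling, but each intersection adds to the miss, so we can afford only a few. We must therefore learn about an ad *before* it becomes the winner under a later band.

Algorithm 2 does this by raising a random subset of the estimates beyond their upper confidence bounds. The density of the subset is also random, as in the isolation technique of Valiant and Vazirani (1986), because the number of serious competitors is unknown.

> **Algorithm 2: Nested Bands for Contextual Auctions**
>
> Set $L=\log(16T^2|\mathcal F|/\delta)$, $p=\lceil\log_2N\rceil$ and $\kappa=1-\frac1{4p}$. Play arbitrarily in the first $N+1$ rounds.
>
> For $m=N+1,\ 2(N+1),\ 4(N+1),\dots$, run the following epoch on rounds $m+1,\dots,\min\{2m,T\}$.
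>
> Form the pool $\mathcal P$ from $x_1,\dots,x_m$. Set $J=\lceil4p\log m\rceil$ and $I_0\equiv[0,1]$. For stages $j=0,1,\dots$, until the epoch ends:
>
> 1. Set $\gamma_j=5-j/J$ and $n_j=\lceil\kappa^{-j}\rceil$.
> 2. In each of the next $n_j$ rounds, write $I_j(x_t,i)=[l_i,u_i]$ and $w_i=u_i-l_i$. Draw $h$ uniformly from $[p]$, and put each ad in a set $A$ independently with probability $2^{-h}$. Play
> $$\widetilde\rho_{t,i}=\tfrac16\big(u_i+\gamma_jw_i\mathbf 1\{i\in A\}\big).$$
> 3. Let $\mathcal D$ contain the examples $((x_t,i_t),c_t)$ of this stage, and let $I^\circ=\mathrm{Band}(\mathcal D,\mathcal P)$. Define $I_{j+1}(z)$ by projecting both endpoints of $I^\circ(z)$ onto $I_j(z)$.

Since $n_J\ge m$, an epoch ends by stage $J$, and so $\gamma_j\in[4,5]$. The factor $1/6$ keeps the estimates in $[0,1]$ and does not affect the auction. Bands are represented by the predictors that define them.

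**Theorem 4.1.** *Under Assumptions 1–3, Algorithm 2 makes $O(T\log N\log T)$ oracle calls and evaluates $\widetilde O(T)$ predictors per round. With probability at least $1-\delta$,*
$$\mathrm{Reg}=O\Big(\sqrt{NT}\,\log\frac{|\mathcal F|T}{\delta}\,\log^3N\log^3T\Big).$$
*The same guarantee holds for the welfare regret $\sum_t\big(\max_ib_{t,i}f^*(x_t,i)-b_{t,i_t}f^*(x_t,i_t)\big)$.*

The proof, in Appendix B, uses the following potential. Fix $(x,b)$ and a band with $I(x,i)=[l_i,u_i]$ and $w_i=u_i-l_i$. Define
$$e_i=\Big(b_i(u_i+\gamma w_i)-\max_kb_kl_k\Big)_+,\qquad\Phi_\gamma(I)=\|e\|_p.$$
Each $e_i$ is nondecreasing in $\gamma$ and can only decrease when the intervals shrink. The first lemma shows that the potential controls regret. We set $\gamma_{-1}=5+1/J$.

**Lemma 4.2.** *In stage $j$, given $(x,b)$ and $A$, the expected revenue regret and the welfare regret of a round are both at most $2\,\mathrm{miss}_{I_j}(x)+6J\,\Phi_{\gamma_{j-1}}(I_j)$.*

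The second shows that narrowing the band on the observed winners makes the potential contract.

**Lemma 4.3.** *Fix $(x,b)$ and $\gamma\in[4,5]$. Let $\pi_i$ be the probability that ad $i$ wins when Step 2 is run with $I$ and $\gamma$. If $I'(x,i)\subseteq I(x,i)$ for all $i$, then*
$$\Phi_\gamma(I')\le\Big(1-\frac1{2p}\Big)\Phi_\gamma(I)+72\sum_i\pi_i\,|I'(x,i)|.$$

Together with Theorem 3.2, these lemmas show that the expected potential falls as fast as the stages lengthen. Each stage then costs $\widetilde O(W)$.

**Parametric classes.** Rounding the oracle's outputs extends the result to infinite classes.

**Corollary 4.4.** *Let $\mathcal F=\{f_\theta:\theta\in[-B,B]^d\}$ satisfy $\|f_\theta-f_{\theta'}\|_\infty\le\beta\|\theta-\theta'\|_\infty$. With an exact oracle, regret $\widetilde O\big(d\sqrt{NT}\log(2+\beta B)\big)$ is attainable with probability $1-\delta$, using $\widetilde O(T)$ calls.*

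**Position auctions.** Suppose there are $S<N$ slots with known multipliers $1\ge\alpha_1\ge\dots\ge\alpha_S>0$, and put $\alpha_{S+1}=0$. The ad $i$ with the $s$-th largest score $b_i\widetilde\rho_i$ takes slot $s$. It is clicked with probability $\alpha_sf^*(x,i)$ and pays $P_s/\widetilde\rho_i$ per click. Writing $\sigma_r$ for the $r$-th largest score, the generalized second-price (GSP) and Vickrey–Clarke–Groves (VCG) rules are, respectively,
$$P_s=\sigma_{s+1}\qquad\text{and}\qquad P_s=\sum_{r=s}^S\frac{\alpha_r-\alpha_{r+1}}{\alpha_s}\,\sigma_{r+1}.$$
The benchmark is the same auction run on the true CTRs.

**Corollary 4.5.** *For GSP and VCG, a variant of Algorithm 2 attains the revenue bound of Theorem 4.1 multiplied by $S^2/\alpha_S^2$, with the same number of oracle calls.*

## 5 A Matching Lower Bound for Oracle-Efficient Algorithms

Theorem 4.1 has $\log|\mathcal F|$ outside the square root. This is not statistically necessary. Zhang and Luo (2023) show so in expectation, and our analysis gives the high-probability version.

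**Proposition 5.1.** *A learner that can enumerate $\mathcal F$ attains $\mathrm{Reg}=\widetilde O(\sqrt{NT\log(2|\mathcal F|)})$ with probability at least $1-\delta$.*

With oracle access, the extra factor cannot be avoided.

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $N,R,T,q$ be positive integers, put $\lambda=\log(100q)$, and suppose that*
$$3\le N\le R,\qquad R\ge C\lambda^2,\qquad T\ge NR^6.$$
*For every algorithm that makes at most $q$ oracle calls, there is an instance satisfying Assumptions 1–3, with an exact oracle and $\log|\mathcal F|\le CR\log T$, on which*
$$\Pr\Big[\mathrm{Reg}\ge\frac{c\,R\sqrt{NT}}{\lambda\log N}\Big]\ge\frac13.$$
*This holds even if the algorithm knows the context distribution.*

For $q=\mathrm{poly}(T)$, the bound is $\widetilde\Omega(\sqrt{NT}\log|\mathcal F|)$. In this range of parameters, Theorem 4.1 is therefore optimal in $N$, $T$ and $\log|\mathcal F|$ simultaneously. For stochastic contextual bandits, the same oracle gives $\widetilde O(\sqrt{NT\log|\mathcal F|})$ with high probability (Simchi-Levi and Xu, 2022).

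The proof is in Appendix C. The class consists of $f^*$ and many decoys, which fluctuate around $1/2$ by $a\approx\sqrt{R/T}$. The true predictor also has larger fluctuations, of size about $a\sqrt{NR}/\lambda$, on a few ads that set prices but rarely win. On any query, the best decoy almost certainly fits at least as well as $f^*$. The oracle therefore never reveals where the large fluctuations are. The bids are chosen so that raising estimates blindly gains nothing.

The hiding argument is in the spirit of oracle lower bounds for the diameter of a convex body (Brieden et al., 2001). The decoys use a partition idea from Montgomery-Smith (1990).

**Discussion and open problems.** Theorem 5.2 rules out better high-probability bounds, and hence better bounds on $\mathbb E[\mathrm{Reg}_+]$. It does not bound $\mathbb E[\mathrm{Reg}]$, since a learner that occasionally discovers $f^*$ can earn more than the benchmark.

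Theorem 4.1 shows that ignoring bids does not force $T^{2/3}$ regret in a stochastic market. It does not decide the formal conjecture of Zhang and Luo, which concerns their reduction to an online oracle. We leave open whether least squares suffices for $\sqrt T$ regret with i.i.d. contexts and adversarial bids.

## A Omitted Proofs in Section 3

Suppose each of $Y_1,\dots,Y_n\in[0,1]$ has conditional mean at least $y$ given its predecessors. Since $e^{-Y}\le1-Y/2$ on $[0,1]$, Markov's inequality gives
$$\Pr\Big[ny\le2\sum_sY_s+2a\Big]\ge1-e^{-a}\qquad(a>0).\tag{1}$$

**Proof of Lemma 3.1.** Put $g^*=f^*-\widehat f$. With $\xi$ denoting the signs of iteration $r$, define
$$Q(g)=\sum_{z\in\mathcal D}g(z)^2+\frac1M\sum_{z\in\mathcal P}g(z)^2,\qquad X_r(g)=\sum_{z\in\mathcal P\cap U_r}\xi_zg(z),\qquad\|g\|_r^2=\sum_{z\in\mathcal P\cap U_r}g(z)^2.$$
Expanding the squares shows that $g_r$ minimizes $Q(g)-\tau X_r(g)$ over $\mathcal F-\widehat f$, up to error $1$. Each point accumulates less than $1$ before the step that removes it, and at most $1$ in that step. Hence
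$$\sum_{r=1}^K\|g_r\|_r^2\le2M.\tag{2}$$
We use four events.

*(i) $Q(g^*)\le2L+3$.* For $f\in\mathcal F$ write $h=f-f^*$, and let $\varepsilon=c-f^*(z)$. Hoeffding's lemma gives $\mathbb E[e^{2h(z)\varepsilon}\mid z]\le e^{h(z)^2/2}$. So, except with probability $\eta$, every $f$ satisfies
$$2\sum_{\mathcal D}h\varepsilon\le\frac12\sum_{\mathcal D}h^2+L.$$
For $f=\widehat f$, the oracle guarantee gives $\sum_{\mathcal D}h^2\le2\sum_{\mathcal D}h\varepsilon+1$. Thus $\sum_{\mathcal D}(g^*)^2\le2L+2$. The pool term of $Q$ is at most $1$.

*(ii) $n\,\mathbb E_\nu(f-f')^2\le2\sum_{\mathcal D}(f-f')^2+4L$ for all $f,f'\in\mathcal F$.* By (1) with $a=2L$, this fails with probability at most $\eta^2\le\eta$.

*(iii) $X_r(g)\le\sqrt{2L}\,\|g\|_r$ for all $r$ and all $g\in\mathcal F-\widehat f$.* The signs are drawn after $\widehat f$ and $U_r$ are fixed. By Hoeffding's inequality, this fails with probability at most $K\eta$.

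*(iv) At least $3K/64-L$ iterations satisfy $X_r(g^*)\ge\|g^*\|_r/2$.* Call these iterations lucky. Given the past, $X_r(g^*)$ is symmetric, with variance $\|g^*\|_r^2$ and fourth moment at most $3\|g^*\|_r^4$. By the Paley–Zygmund inequality, iteration $r$ is lucky with conditional probability at least $\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}$. By (1), the event fails with probability at most $e^{-L}\le\eta$.

Assume all four events. Comparing $g_r$ with the feasible point $0$ gives $Q(g_r)\le\tau\sqrt{2L}\|g_r\|_r+1$. By (2) and Cauchy–Schwarz,
$$\sum_rQ(g_r)\le2\tau\sqrt{LMK}+K\le3LK.$$
Outside $U$ we have $\sum_rg_r^2\ge1$. Event (ii) therefore yields
$$\nu(\mathcal Z\setminus U)\le\sum_r\mathbb E_\nu g_r^2\le\frac{10LK}{n},$$
which is the second claim.

The first claim is trivial if $K<100L$, since its left side is at most $M$. Otherwise at least $K/30$ iterations are lucky. By (2), one of them has $\|g_r\|_r^2\le60M/K$. Comparing this $g_r$ with $g^*$ gives
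$$\frac\tau2\|g^*\|_r\le\tau X_r(g^*)\le Q(g^*)+1+\tau X_r(g_r)\le6L+\tau\sqrt{120LM/K}.$$
Since $L/\tau=\sqrt{LM/K}$, we get $\|g^*\|_r\le34\sqrt{LM/K}$. The claim follows because $U\subseteq U_r$. ∎

**Proof of Theorem 3.2.** Let $K_h=2^hk$. The number of calls is $1+\sum_hK_h\le2^Hk\le4m$. Assume that the conclusions of Lemma 3.1 hold for every $h$.

For the width,
$$\mathbb E_\nu[\mathrm{rad}]\le2^{-H}+\sum_h2^{-h}\,\frac{10LK_h}{n}\le\frac{\sqrt{Nm}+10HLk}{n},$$
where we used $2^{-H}\le\sqrt{N/m}$ and $n\le m$. Since $H=O(\log m)$, the width bound follows.

For the miss, define
$$B_h=\big\{x:\ \text{some }i\text{ has }(x,i)\in U^{(h)}\text{ and }|g^*(x,i)|>2^{-h-1}\big\}.$$
Suppose $f^*(z)\notin I(z)$. Then $|g^*(z)|>\mathrm{rad}(z)\ge2^{-H}$, so $|g^*(z)|\in(2^{-h-1},2^{-h}]$ for some $0\le h<H$. Moreover $z\in U^{(h)}$, as otherwise $\mathrm{rad}(z)\ge2^{-h}$. Therefore
$$\mathrm{miss}_I(x)\le\sum_h2^{-h}\mathbf 1\{x\in B_h\}.$$

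By Lemma 3.1, at most $4^{h+1}\cdot34^2LNm/K_h$ pool contexts lie in $B_h$. The set $B_h$ is determined by $\widehat f$ and the $K_h$ refits. It thus belongs to a fixed family of at most $|\mathcal F|^{K_h+1}$ sets. Apply (1) to each member of this family with $a=(K_h+1)L$. Except with probability $\eta$,
$$2^{-h}\Pr_\mu[x\in B_h]\le\frac{8\cdot34^2LN}{k}+\frac{4kL}{m}=O\big(L\sqrt{N/m}\big).$$
Summing over $h$ bounds the miss. The total failure probability is at most $\sum_h(K_h+4)\eta\le8m\eta$. ∎

## B Omitted Proofs in Section 4

**Proof of Lemma 4.2.** Write $v=6\widetilde\rho$, $\rho_k=f^*(x,k)$ and $\epsilon=\mathrm{miss}_{I_j}(x)$. For every $k$,
$$\rho_k\le v_k+\epsilon,\qquad v_k-\rho_k\le6w_k+\epsilon.$$
Let $i$ be the winner and $d\le b_i$ its price, so that $dv_i=\operatorname{smax}_kb_kv_k$. Then
$$\operatorname{smax}_kb_k\rho_k-d\rho_i\le\epsilon+d(v_i-\rho_i)\le2\epsilon+6b_iw_i.$$
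The same calculation, with $\max$ and $b_i$ in place of $\operatorname{smax}$ and $d$, bounds the welfare regret.

The winner satisfies $b_i(u_i+\gamma_jw_i)\ge b_iv_i\ge\max_kb_kl_k$. Since $\gamma_{j-1}=\gamma_j+1/J$, its coordinate in $\Phi_{\gamma_{j-1}}(I_j)$ is at least $b_iw_i/J$. Hence $b_iw_i\le J\,\Phi_{\gamma_{j-1}}(I_j)$. ∎

**Proof of Lemma 4.3.** Primes refer to $I'$. Write $\Phi=\Phi_\gamma(I)$. We have $e'_i\le e_i$, so we may assume $\Phi>0$. We also have
$$e'_i\le b_i(u'_i+\gamma w'_i)-b_il'_i\le6w'_i.$$
Let $s_i=b_i(u_i+\gamma w_i)$, and let $k$ maximize $b_ku_k$. Call ad $i$ *reachable* if $s_i>b_ku_k$.

*Unreachable ads.* Such an ad has $e_i\le b_ku_k-b_kl_k=b_kw_k$, whereas $\Phi\ge e_k\ge4b_kw_k$. Their total contribution to $\Phi^p$ is therefore at most $N4^{-p}\Phi^p\le\Phi^p/2$.

*Reachable ads.* Let $r_i$ be the number of ads $i'$, including $i$, with $s_{i'}\ge s_i$. If $i$ is the only one of these in $A$, it has the strictly largest score and wins. Choose $h\in[p]$ with $r_i\le2^h\le2r_i$. Then
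$$\pi_i\ge\frac1p\,2^{-h}(1-2^{-h})^{2^h-1}\ge\frac1{6pr_i}.$$
Also $r_ie_i^p\le\Phi^p$. Using $r_i^{1/p}\le2$, we get
$$(e_i/\Phi)^{p-1}\le2/r_i\le12p\,\pi_i.$$

Combining the two cases, and using $(e'_i)^p\le e_i^{p-1}e'_i$,
$$\Big(\frac{\Phi'}{\Phi}\Big)^p\le\frac12+\frac{72p}{\Phi}\sum_i\pi_iw'_i.$$
The inequality $y^{1/p}\le1-\frac1p+\frac yp$ completes the proof. ∎

**Proof of Theorem 4.1.** An epoch calls Band at most $J$ times, which gives the stated computational bounds.

Given the past, the examples of stage $j$ are i.i.d. Their marginal $\nu_j$ is the law of the pair (context, winner) under that stage's rule. Theorem 3.2 therefore applies. There are at most $T$ calls to Band, and each fails with probability at most $8T\eta=\delta/(2T)$. Assume that none fails, and fix an epoch.

*The miss.* Projecting $[l^\circ,u^\circ]$ onto $[l,u]$ gives an interval $[l',u']\subseteq[l,u]$ with
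$$u'-l'\le u^\circ-l^\circ,\qquad u'\ge\min\{u,u^\circ\},\qquad l'\le\max\{l,l^\circ\}.$$
Thus $\mathrm{miss}_{I_{j+1}}\le\max\{\mathrm{miss}_{I_j},\mathrm{miss}_{I^\circ}\}$. Since $I_0$ has no miss, $\mathbb E_\mu[\mathrm{miss}_{I_j}]\le JW/m$ at every stage.

*The potential.* Let $\varphi_j=\mathbb E_{(x,b)\sim\mu}[\Phi_{\gamma_{j-1}}(I_j)]$. Apply Lemma 4.3 with $\gamma=\gamma_j$, take expectations, and use $\Phi_{\gamma_j}\le\Phi_{\gamma_{j-1}}$. This gives
$$\varphi_{j+1}\le\Big(1-\frac1{2p}\Big)\varphi_j+72\,\mathbb E_{z\sim\nu_j}\big[|I_{j+1}(z)|\big]\le\Big(1-\frac1{2p}\Big)\varphi_j+72W\kappa^j.$$
Since $\varphi_0\le7N^{1/p}\le14$, induction yields $\varphi_j\le288\,pW\kappa^j$.

*Summation.* By Lemma 4.2 and $n_j\le2\kappa^{-j}$, the conditional expected regrets of the epoch sum to at most
$$2JW+\sum_{j=0}^J2\kappa^{-j}\cdot6J\cdot288\,pW\kappa^j=O(pJ^2W)=O\big(L\sqrt{Nm}\log^3N\log^3m\big).$$
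The epoch lengths double, so the sum over epochs obeys the same bound with $T$ in place of $m$. The initial rounds cost at most $\min\{T,N+1\}=O(\sqrt{NT})$.

Finally, each round's regret lies in $[-1,1]$. By Azuma's inequality, with probability at least $1-\delta/2$, realized regret exceeds the sum of conditional expectations by at most $O(\sqrt{T\log(2/\delta)})$. The argument for welfare is identical. ∎

**Proof of Corollary 4.4.** Let $\mathcal F'$ consist of $f^*$ and the predictors on a parameter grid of mesh $c/(\beta T^2)$, for a small constant $c$. Then $\log|\mathcal F'|=O(d\log(2+\beta BT))$. Run Algorithm 2 for $\mathcal F'$. We may assume $L\le T$, since the bound is otherwise trivial.

Every query has weight at most $T$ on labels in $[0,1]$, and weight at most $1$ on labels of magnitude at most $1+\sqrt{LKM}=O(T^2)$. Its objective is thus $O(T^2)$-Lipschitz in the supremum norm. Rounding the exact minimizer over $\mathcal F$ to the grid therefore implements Assumption 3 for $\mathcal F'$, and Theorem 4.1 applies. ∎

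**Proof of Corollary 4.5.** Make two changes to Algorithm 2. In each round, record only the ad in a uniformly random slot $s$, with label $c/\alpha_s$. Also replace $L$ by $L/\alpha_S^2$.

The labels have conditional mean $f^*(z)$ and lie in $[0,1/\alpha_S]$. They enter Appendix A only through event (i). Hoeffding's lemma now gives $\mathbb E[e^{2\alpha_S^2h\varepsilon}\mid z]\le e^{\alpha_S^2h^2/2}$. So event (i), and hence Theorem 3.2, hold with the new $L$.

Fix a slot $s$. Let $\ell$ and $\bar u$ be the $s$-th largest entries of $(b_il_i)_i$ and $(b_iu_i)_i$, respectively. Define the potential for this slot with $\ell$ in place of $\max_kb_kl_k$.

*Lemma 4.2 holds for this slot.* Under both rules, $P_s$ is a convex combination of order statistics of rank greater than $s$. It is thus monotone, $1$-Lipschitz in the supremum norm, and at most the holder's score. The slot's regret is therefore at most $\alpha_s(2\epsilon+6b_iw_i)$, where $i$ is the holder. The holder satisfies $b_iv_i\ge\ell$, so $b_iw_i\le J\Phi_{\gamma_{j-1}}(I_j)$ as before.

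*Lemma 4.3 holds with $72S$ in place of $72$*, where $\pi_i$ is now the probability of being recorded. At least $s$ ads have $b_ku_k\ge\bar u$, and at most $s-1$ have $b_kl_k>\ell$. So some $k$ has both $b_ku_k\ge\bar u$ and $b_kl_k\le\ell$. Call $i$ reachable if $b_i(u_i+\gamma w_i)>\bar u$. An unreachable ad has $e_i\le\bar u-\ell\le b_kw_k\le\Phi/4$. When a reachable ad is isolated as in the earlier proof, any other ad $i'$ with at least its score has $b_{i'}u_{i'}>\bar u$. There are at most $s-1$ of these, so the ad is displayed. Hence $\pi_i\ge1/(6pSr_i)$, and the rest of that proof is unchanged.

Repeating the proof of Theorem 4.1 and summing over the $S$ slots gives the factor $S^2/\alpha_S^2$. ∎

## C Omitted Proofs in Section 5

**Proof of Proposition 5.1.** In Peel, let $g_r$ maximize $\|g\|_r$ over all $g\in\mathcal F-\widehat f$ with $Q(g)\le2L+3$. On event (i), $g^*$ is feasible. Then (2) improves the first bound of Lemma 3.1 to $2M/K$. Event (ii) gives the second bound with $14$ in place of $10$.

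In the proof of Theorem 3.2, the miss becomes $O(H(N/k+kL/m))$, and the width remains $O((\sqrt{Nm}+HLk)/n)$. Choosing $k=\lceil\sqrt{Nm/L}\rceil$ gives that theorem with $W=O((\sqrt{NmL}+L)\log m)$. The proof of Theorem 4.1 then yields regret $\widetilde O(\sqrt{NTL}+L)$. The second term can be dropped because regret never exceeds $T$. ∎

We now prove Theorem 5.2. Set
$$a=\frac1{10}\sqrt{\frac RT},\qquad\Delta=\frac{a\sqrt{NR}}{10\lambda},\qquad\Lambda=\sum_{k=1}^N\frac1k.$$
For $C\ge100$, the hypotheses imply $a^2\le\Delta^2/N$ and $\Delta\le1/(100R^2)$. Contexts are uniform on a set $\mathcal X$ of size $100T^2$. We identify $\mathcal Z$ with $[Z]$, where $Z=100NT^2$.

**The decoys.** Fix a Hadamard matrix whose order is the power of two in $[Z,2Z)$, and keep its first $Z$ columns. Let $\mathcal G$ contain all functions $\frac12+g$, where $g$ is built in three steps:

1. Split $[Z]$ into at most $2R+1$ intervals.
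2. On each interval, let $g$ equal $a$ or $-a$ times some row of the matrix.
3. Overwrite at most $R$ entries by values in $\{\pm a,\pm\Delta\}$.

Counting these choices gives $\log|\mathcal G|=O(R\log T)$.

**Lemma C.1.** *For every oracle query there is a vector $\zeta\in[-1,1]^Z$ with $\|\zeta\|_2^2\le R$ and the following property. If $g^*\in\{\pm a,\pm\Delta\}^Z$ satisfies $\langle\zeta,g^*\rangle\le aR$, then some member of $\mathcal G$ has objective value at most that of $\frac12+g^*$.*

*Proof.* Up to a constant, the objective at $\frac12+g$ is $\sum_z(A_zg_z^2-Y_zg_z)$ for some $A_z\ge0$ and $Y_z\in\mathbb R$. It suffices to find a decoy with $|g_z|\le|g^*_z|$ for all $z$ and $\langle Y,g\rangle\ge\langle Y,g^*\rangle$.

If $Y$ has at most $R$ nonzero entries, take $\zeta=0$ and use the overwriting step to copy $g^*$ on those entries.

Otherwise, by continuity, there is a $\theta>0$ with $\sum_z\min\{1,Y_z^2/\theta^2\}=R$. Let $\zeta$ be $Y/\theta$ clipped to $[-1,1]$, and let $B=\{z:|Y_z|\ge\theta\}$. Then $\|\zeta\|_2^2=R$ and $|B|\le R$. Let $\zeta'$ be $\zeta$ with its entries in $B$ set to zero.

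Split $[Z]$ from left to right into maximal intervals $P$ with $\|\zeta'_P\|_2\le1$. Any two consecutive intervals have total squared norm above $1$, so there are at most $2R+1$ intervals. The columns of the matrix are orthogonal, so $\langle\mathrm{row},\zeta'_P\rangle^2$ averages to $\|\zeta'_P\|_2^2$ over the rows. Some signed row therefore has inner product at least $\|\zeta'_P\|_2\ge\|\zeta'_P\|_2^2$ with $\zeta'_P$. Using these rows for $g$ gives
$$\sum_{z\notin B}Y_z(g^*_z-g_z)\le\theta\sum_{z\notin B}\big(\zeta_zg^*_z-a\zeta_z^2\big).$$

For $z\in B$, overwrite $g_z=\zeta_z|g^*_z|$. Since $\zeta_zg^*_z-|g^*_z|\le0$ and $|Y_z|\ge\theta$,
$$Y_z(g^*_z-g_z)=|Y_z|\big(\zeta_zg^*_z-|g^*_z|\big)\le\theta\big(\zeta_zg^*_z-a\zeta_z^2\big).$$
Adding up, $\langle Y,g^*-g\rangle\le\theta(\langle\zeta,g^*\rangle-aR)\le0$. By construction, $|g_z|\le|g^*_z|$ everywhere. ∎

**The bids.** Assign each context $x$ an independent bid vector $b(x)$, as follows. Draw a type $k\in[N]$ with probability $1/(k\Lambda)$.

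* If $k\ge2$, a uniformly random set of $k$ ads bid $1$, and the others bid $0$.
* If $k=1$, a uniformly random *leader* bids $1$, and the other, *trailing*, ads bid $1/2$.

An *upset* is a round won by a trailing ad.

**Lemma C.2.** *For any fixed estimates and a bid vector drawn as above, the price $d$ satisfies*
$$\mathbb E[d]+\tfrac12\Pr[\text{upset}]\le1-\frac1{2\Lambda}.$$

*Proof.* If all estimates vanish, the left side is at most $1/(2\Lambda)$ and the claim holds. Otherwise rescale the estimates to a vector $r$ with maximum $1$, and let $\bar r$ be its average.

Consider type $1$ with leader $i$. If the leader wins, then $r_i\ge1/2$ and $d\le1/(2r_i)\le3/2-r_i$. If it loses, then $r_i\le1/2$ and $d+1/2\le1\le3/2-r_i$. So for this type, $d+\frac12\mathbf 1\{\text{upset}\}$ has mean at most $3/2-\bar r$.

For $k\ge2$, let $G_k$ be the expected difference between the two largest entries of $r$ on a random $k$-set. The price is the ratio of these two entries, so its mean is at most $1-G_k$.

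Now reveal the entries of $r$ in random order. At step $k\ge2$, the new entry is equally likely to be any of the first $k$. The running maximum therefore increases by $G_k/k$ in expectation. Summing gives $\sum_{k\ge2}G_k/k=1-\bar r$. The left side of the claim is thus at most
$$\frac1\Lambda\Big(\frac32-\bar r+\sum_{k\ge2}\frac{1-G_k}{k}\Big)=1-\frac1{2\Lambda}.\qquad\blacksquare$$

**Proof of Theorem 5.2.** We use two distributions over instances. In both, $b_t=b(x_t)$, $f^*=\frac12+g^*$ and $\mathcal F=\mathcal G\cup\{f^*\}$. Given the bid table $b(\cdot)$, the entries of $g^*$ are independent and symmetric. Their magnitudes are as follows.

* In the *plain* distribution, every magnitude is $a$.
* In the *planted* distribution, each entry of a trailing ad has magnitude $\Delta$ with probability $1/N$. All other magnitudes are $a$.

The oracle returns the first minimizer over $\mathcal G$ in a fixed order, unless $f^*$ is strictly better, in which case it returns $f^*$. This oracle is exact.

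Define an *ideal run* in which contexts are drawn without replacement and the oracle always answers from $\mathcal G$. In this run each round's bids are fresh. Given the transcript so far, each click is a fair coin. Hence the transcript, including the algorithm's random choices, has the same law under both distributions.

*Step 1: the ideal run has large regret.* Condition on all earlier rounds and on the current estimates. The current bids and the values $g^*(x_t,\cdot)$ are fresh. The winner's CTR has mean $1/2$ given the bids, so Lemma C.2 bounds the expected revenue by
$$\frac12-\frac1{4\Lambda}-\frac14\Pr[\text{upset}].$$

The benchmark is at least $\frac12-a$ for types $k\ge2$. For type $1$ it equals $\frac14+\frac12\max_ig^*(x_t,i)$, where the maximum is over trailing ads. In the plain case this maximum is at least $-a$. In the planted case it equals $\Delta$ with probability
$$1-\Big(1-\frac1{2N}\Big)^{N-1}\ge1-e^{-1/3},$$
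and it equals $-\Delta$ with probability $(2N)^{-(N-1)}\le1/36$. Its mean is therefore at least $\Delta/4-a$.

It follows that the round's regret minus $\frac14\mathbf 1\{\text{upset}\}$ has conditional mean at least $\frac{\Delta}{8\Lambda}\mathbf 1\{\text{planted}\}-a$. This variable lies in $[-5/4,1]$. Let $V$ be the total number of upsets. By the Azuma–Hoeffding inequality, with probability at least $0.99$,
$$\mathrm{Reg}\ge\frac V4+\frac{\Delta T}{8\Lambda}\mathbf 1\{\text{planted}\}-aT-4\sqrt T.\tag{3}$$
Since $\Lambda\le2\sqrt N$, we have $\Delta T/(16\Lambda)\ge R\sqrt T/(3200\lambda)$. For $C$ large enough, this is at least $5\sqrt{RT}$. Hence
$$aT+4\sqrt T\le\frac{\Delta T}{16\Lambda}.\tag{4}$$

*Step 2: the oracle hides $f^*$.* Consider a query in the ideal run. Condition on the bid table and on the transcript up to that query. This fixes the vector $\zeta$ of Lemma C.1. In the planted case, suppose also that at most $\Delta T$ upsets have occurred so far.

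The likelihood of $g^*$ is a product of factors $\frac12\pm g^*_z$, one for each displayed pair, and these pairs are distinct. So the entries of $g^*$ remain independent. By symmetry, their second moments are unchanged, and are at most $2\Delta^2/N$. An undisplayed entry has mean zero. A displayed entry has mean equal to plus or minus twice its second moment. Only upsets display entries whose second moment exceeds $a^2$. The conditional mean $\bar g$ of $g^*$ therefore satisfies
$$\|\bar g\|_2^2\le4Ta^4+\Delta T\cdot\frac{16\Delta^4}{N^2}\le a^2R\Big(\frac1{25}+\Delta R^2\Big)\le\frac{a^2R}{4}.$$
By Cauchy–Schwarz, $\langle\zeta,\bar g\rangle\le aR/2$.

The sum $\langle\zeta,g^*-\bar g\rangle$ has variance at most $2R\Delta^2/N$, and its terms are bounded by $2\Delta$. By Bernstein's inequality and $N\le R$, except with probability $e^{-\lambda}$ it is at most
$$\sqrt{\frac{4R\Delta^2\lambda}{N}}+\frac43\Delta\lambda\le\frac{aR}5+\frac{2aR}{15}<\frac{aR}2.$$
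By Lemma C.1, $f^*$ is strictly better than every decoy with conditional probability at most $e^{-\lambda}=1/(100q)$. A union bound shows that this happens at some such query with probability at most $0.01$.

*Step 3: conclusion.* The law of $V$ in the ideal run is the same under both distributions. If $\Pr[V\le\Delta T]\ge1/2$, choose the planted distribution and let $E=\{V\le\Delta T\}$. Otherwise choose the plain distribution and let $E=\{V>\Delta T\}$. In either case $\Pr[E]\ge1/2$, and on $E$ Step 2 covers every query.

Couple the real and ideal runs so that their contexts agree except with probability $T^2/|\mathcal X|=0.01$. With probability at least $1/2-0.03$, the event $E$ occurs, the two runs coincide, and (3) holds. By (4), in both cases,
$$\mathrm{Reg}\ge\frac{\Delta T}{16\Lambda}=\frac{R\sqrt{NT}}{1600\,\lambda\Lambda}.$$
By averaging, some fixed instance has this regret with probability at least $0.47$. Since $\Lambda=O(\log N)$, the theorem follows. ∎
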